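\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\cI{\mathcal{I}}
\DeclareMathOperator{\opt}{Opt}
\DeclareMathOperator{\dia}{d}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{A Factor-Two Barrier for Relaxations of Diameter Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal diameter of a binary program is the largest Hamming distance between two of its optimal solutions.
Cameron, Charmot, and Pulaj study it through the diameter polytope, for which they found three families of facets.
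In this article, we ask how many further valid inequalities, written in the original variables and chosen independently of the objective, are needed to improve the worst case of the resulting linear programming bound.
With no further inequality, the bound is at most twice the optimal diameter, and for a program with $n$ variables, $2^{n}n!$ inequalities make it exact.
We construct feasible sets for which $n^{(1-o(1))n}$ inequalities are needed to reach any fixed factor below two.
Finally, for the linear ordering problem on $n$ items and the symmetric traveling salesman problem on $n$ cities, we show that the number needed is $n^{\Theta(n^{2})}$ for every factor from $1$ to $2-n^{-1/7}$, although all facets inherited from the underlying polytope are granted for free.
\end{abstract}

\begin{keyword}
\texttt{diameter polytope, integrality gap, linear ordering problem, traveling salesman problem}
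\MSC[2010] 52B05 \sep 52B12 \sep 90C09 \sep 90C27 \sep 90C57
\end{keyword}
\end{frontmatter}

\section{Introduction}
When a binary program has several optima, it is useful to know how different they can be, see~\cite{Engelhardt2026} for a survey and~\cite{Cameron2021} for an application to ranking.
Cameron, Charmot, and Pulaj~\cite{Cameron2020} call the largest Hamming distance between two optima the optimal diameter, and they express it as the value of a binary program whose underlying polytope is the diameter polytope.
Under a disjointness condition, they prove that three families of inequalities define facets of this polytope: those inherited from the given program, the bounds on the new variables, and the constraints that link the two solutions.
They report that this list is complete for the linear ordering problem (LOP) on at most three items, and they propose the study of the additional facets for the symmetric traveling salesman problem (TSP).

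In this article, we determine how much additional facets can achieve in the worst case.
We count valid inequalities in the original variables that are fixed before the objective is known.
In Section~\ref{sec:bp}, we observe that the three known families give the optimal diameter within a factor of two, and that $n^{(1+o(1))n}$ further inequalities give it exactly, where $n$ is the number of variables.
We then construct feasible sets, satisfying the conditions of~\cite{Cameron2020}, for which every fixed factor below two already requires $n^{(1-o(1))n}$ inequalities.
Our main results show that the LOP on $n$ items (Section~\ref{sec:lop}) and the TSP on $n$ cities (Section~\ref{sec:tsp}) behave in the same way: the factor $2-n^{-1/7}$ requires $n^{\Omega(n^{2})}$ further inequalities, whereas $n^{n^{2}}$ suffice for the exact value.
For comparison, these problems have only $n^{O(n)}$ pairs of feasible solutions.

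Several earlier works are close to ours in subject or in method.
Constant-factor algorithms for diverse solutions are given in~\cite{Hanaka2023}, and our proof of the factor two is the averaging argument of Plotkin~\cite{Plotkin1960}.
Superexponential numbers of facets of $0/1$-polytopes were found by B\'ar\'any and P\'or~\cite{Barany2001}, and almost factorial numbers by Castillo and Ferroni~\cite{Castillo2026}; our faces indexed by permutations are in the spirit of the latter construction.
Such counts do not imply our bounds, since here the facets of the underlying polytope cost nothing and only an approximate value is required.
We are not aware of an earlier lower bound for approximate descriptions of diameter polytopes.

Our counting principle is that of Jeroslow~\cite{Jeroslow1975} and of the hiding sets of Kaibel and Weltge~\cite{Kaibel2015}.
We apply it to fractional points, which allows the bound to exceed the number of binary vectors.
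Embeddings of other polytopes as faces of the LOP and TSP polytopes appear in~\cite{Billera1996,Maksimenko2017}.
However, our embeddings must preserve certain linear relations among solutions, which auxiliary coordinates ordinarily destroy.
To preserve them, we mask the auxiliary coordinates by random shares, an idea taken from private circuits~\cite{Ishai2003}.

\section{Approximating the Optimal Diameter of a Binary Program}\label{sec:bp}
Let $X\subseteq\{0,1\}^{n}$ be the non-empty feasible set of a binary program and let $P:=\conv X$.
For $c\in\mathbb{Z}^{n}$, let $\opt(c)$ be the set of maximizers of $c^{T}x$ over $X$, and let $F(c):=\conv\opt(c)$.
Every non-empty face of $P$ has this form.
We write $e$ for the all ones vector, $\oplus$ for concatenation, and $[n]$ for $\{1,\ldots,n\}$.
Following~\cite{Cameron2020}, the \emph{optimal diameter} and the \emph{diameter polytope} are
\[
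\dia(c):=\max_{x,y\in\opt(c)}\norm{x-y}_{1},\qquad
D(X):=\conv\left\{x\oplus y\oplus z\in\{0,1\}^{3n}\colon x,y\in X,~x+y-z\leq e\right\}.
\]
Every vertex of $D(X)$ satisfies $e^{T}(x+y-2z)\leq\norm{x-y}_{1}$, with equality when $z_{i}=x_{i}y_{i}$ for all $i$.
The inequalities of~\cite[Theorems 2.11--2.13]{Cameron2020}, together with the equations of $P$, amount to
\begin{equation}\label{eq:basic}
x\in P,\qquad y\in P,\qquad 0\leq z\leq e,\qquad x+y-z\leq e.
\end{equation}
The following definition measures the cost of strengthening~\eqref{eq:basic}.

\begin{definition}\label{def:kappa}
Let $\cI$ be a finite set of linear inequalities that are valid for $D(X)$.
Define $\dia_{\cI}(c)$ as the maximum of $e^{T}(x+y-2z)$ over all real points that satisfy~\eqref{eq:basic}, $\cI$, and $x,y\in F(c)$.
For $\rho\geq 1$, let $\kappa_{\rho}(X)$ be the least size of a set $\cI$ such that
\begin{equation}\label{eq:ratio}
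\dia_{\cI}(c)\leq\rho\dia(c)\quad\text{for all }c\in\mathbb{Z}^{n}.
\end{equation}
\end{definition}

Note that $\dia_{\cI}(c)\geq\dia(c)$.
Moreover, suppose that every point of $X$ has $\tau$ ones, as for the LOP and the TSP.
The program of~\cite{Cameron2020} maximizes $c^{T}(x+y)-\epsilon e^{T}z$.
If $v$ is the maximum of this function subject to~\eqref{eq:basic} and $\cI$, and $v_{0}$ is the maximum of $c^{T}x$ over $X$, then the resulting bound on the optimal diameter is $2\tau+2(v-2v_{0})/\epsilon$.
This bound is at least $\dia_{\cI}(c)$ for every $\epsilon>0$, with equality for small $\epsilon$.
Hence, our lower bounds apply to that program for any choice of $\epsilon$.

We begin with two upper bounds.
The second uses a volume argument that is standard for $0/1$-polytopes, see~\cite{Fleiner2000}.

\begin{proposition}\label{prop:upper}
Let $N:=\dim P$.
Then, $\kappa_{2}(X)=0$ and $\kappa_{1}(X)\leq 2^{N}N!$.
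\end{proposition}
\begin{proof}
Suppose that~\eqref{eq:basic} holds with $x,y\in F(c)$, and set $p:=(x+y)/2$.
Since $z_{i}\geq\max\{0,2p_{i}-1\}$,
\[
e^{T}(x+y-2z)\leq\sum_{i}2\min\{p_{i},1-p_{i}\}\leq 2\sum_{i}2p_{i}(1-p_{i}).
\]
The last sum is the expected distance between two independent random points of $\opt(c)$ with mean $p$, so it is at most $\dia(c)$.
Thus, $\kappa_{2}(X)=0$.

For $w\in 2P$, let $\phi(w)$ be the maximum of $\sum\lambda_{xy}\norm{x-y}_{1}$ over all convex combinations $w=\sum\lambda_{xy}(x+y)$ with $x,y\in X$.
Then, $\phi$ is concave and is the minimum of affine functions $\phi_{1},\ldots,\phi_{K}$, one for each maximal domain of linearity.
The $K$ inequalities $e^{T}(x+y-2z)\leq\phi_{i}(x+y)$ are valid for $D(X)$.
If $w\in 2F(c)$, then only points of $\opt(c)$ occur in a representation of $w$, so $\phi(w)\leq\dia(c)$.
Hence, $\kappa_{1}(X)\leq K$.

The domains of linearity are $N$-dimensional polytopes with integer vertices and disjoint relative interiors.
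Project them onto $N$ coordinates that are injective on the affine hull of $2P$.
Each image has volume at least $1/N!$ and lies in $[0,2]^{N}$.
Therefore, $K\leq 2^{N}N!$.
\end{proof}

\subsection{A Criterion for Lower Bounds}\label{subsec:criterion}
All of our bounds on $\kappa_{\rho}$ come from one combinatorial structure.
Fix positive integers $r,m,q,T$, where $q\geq 2$ and $T$ is even, and set $M:=rmqT$.
Let $I$ be a set of $qT$ elements, divided into $q$ \emph{colors} of $T$ elements each.
A \emph{state} is a tuple $\sigma=(j_{\nu},S_{\nu})_{\nu\in[r]}$, where $j_{\nu}\in[m]$ is an \emph{address}, $S_{\nu}\subseteq I$, and $\abs{S_{\nu}}=qt_{\nu}$ for some $t_{\nu}\in[T]$.
The state is \emph{balanced} if each $S_{\nu}$ has $t_{\nu}$ elements of every color.
It is \emph{tilted} if it arises from a balanced state by replacing one element of one set by an element of another color.

A \emph{schedule} $\pi$ consists of maps $\pi_{\nu j}\colon I\to[T]$, for $\nu\in[r]$ and $j\in[m]$, each of which is bijective on every color.
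Define $S^{\pi}_{\nu jt}:=\{i\in I\colon\pi_{\nu j}(i)\leq t\}$ and
\[
f_{\pi}(\sigma):=\sum_{\nu\in[r]}\left(\sum_{i\in S_{\nu}}\pi_{\nu j_{\nu}}(i)-q\binom{t_{\nu}+1}{2}\right).
\]
Each map $\pi_{\nu j}$ takes every value $q$ times.
Hence, $f_{\pi}(\sigma)\geq 0$, with equality if and only if $S_{\nu}=S^{\pi}_{\nu j_{\nu}t_{\nu}}$ for all $\nu$, in which case $\sigma$ is balanced.
We say that a triple $(\nu,j,t)$ \emph{separates} the schedules $\pi$ and $\pi'$ if $S^{\pi}_{\nu jt}$ and $S^{\pi'}_{\nu jt}$ differ within at least two colors.

\begin{lemma}\label{lem:code}
There is a set $\Pi$ of schedules, any two of which are separated by at least $mT/2$ triples, such that
\begin{equation}\label{eq:code}
\abs{\Pi}\geq 6^{-M}\,T^{M\left(1-\frac{1}{q}\right)\left(1-\frac{1}{2r}\right)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\pi$, and suppose that fewer than $mT/2$ triples separate $\pi'$ from $\pi$.
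Among the $M$ pairs of a triple $(\nu,j,t)$ and a color, mark those for which $S^{\pi}_{\nu jt}$ and $S^{\pi'}_{\nu jt}$ differ within that color.
A triple that does not separate has at most one mark, so there are at most $E:=rmT+(q-1)mT/2$ marks.

For each mark, record the element of that color that $\pi'_{\nu j}$ sends to $t$.
The marks and records determine $\pi'$ by induction on $t$.
Indeed, within each color, $S^{\pi'}_{\nu jt}$ either agrees with $S^{\pi}_{\nu jt}$ or is obtained from the preceding set by adding the recorded element.
Thus, there are at most $2^{M}T^{E}$ such schedules $\pi'$, including $\pi$ itself.
Since there are $(T!)^{rmq}\geq(T/3)^{M}$ schedules in all, a greedy choice gives $\abs{\Pi}\geq 6^{-M}T^{M-E}$, which is~\eqref{eq:code}.
\end{proof}

We also need a Hadamard code.
For $g\geq 2$, let $\Lambda$ be the set of non-zero vectors of even weight in $\mathbb{F}_{2}^{g}$, let $L:=\abs{\Lambda}=2^{g-1}-1$, and define
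\[
H:=\left\{\left(\langle l,u\rangle\right)_{l\in\Lambda}\colon u\in\mathbb{F}_{2}^{g}\right\}\subseteq\{0,1\}^{\Lambda}.
\]
A non-zero linear form over $\mathbb{F}_{2}$ equals one on half of its domain.
Hence, the mean of $H$ is $e/2$, and two distinct words of $H$ are at distance $(L+1)/2$.
On the other hand, each word of $H$ is at distance $L$ from its complement in $e-H$.
The next definition describes a face on which tilting the state complements the word.

\begin{definition}\label{def:real}
A \emph{realization} in $X$, with \emph{gain} $R\geq 1$ and \emph{noise} $\Delta$, consists of the vertex set $X_{0}$ of a face of $P$, a state $\sigma(x)$ and a word $h(x)\in\{0,1\}^{\Lambda}$ for each $x\in X_{0}$, and disjoint sets $W_{l}$ of $R$ coordinates for $l\in\Lambda$, with union $W$, such that the following hold:
\begin{enumerate}[(a)]
\item For every schedule $\pi$, the function $f_{\pi}(\sigma(x))$ agrees on $X_{0}$ with an affine function of $x$.
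\item Each coordinate in $W_{l}$ agrees on $X_{0}$ with $h_{l}$ or with $1-h_{l}$, and any two points of $X_{0}$ differ in at most $\Delta$ coordinates outside $W$.
If $\sigma(x)$ is balanced, then $h(x)\in H$.
\item For every balanced or tilted state $\sigma$, there is a random point of $X_{0}$ with state $\sigma$, whose word is uniform on $H$ or on $e-H$, respectively, and whose mean is
\begin{equation}\label{eq:mean}
\mu(\sigma)=\sum_{\nu\in[r]}\left(\mu_{\nu j_{\nu}t_{\nu}}+\sum_{i\in S_{\nu}}\mu_{\nu j_{\nu}t_{\nu}i}\right),
\end{equation}
where the vectors $\mu_{\nu jt}$ and $\mu_{\nu jti}$ do not depend on $\sigma$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:criterion}
Suppose that $X$ has a realization with gain $R$ and noise $\Delta$, and let $\Pi$ be as in Lemma~\ref{lem:code}.
Then, $\kappa_{\rho}(X)\geq\abs{\Pi}$ whenever
\begin{equation}\label{eq:threshold}
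1\leq\rho<2\left(1+\frac{1}{L}+\frac{2\Delta}{RL}\right)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
For a vector $p$, let $p^{\circ}$ be obtained by setting the coordinates in $W$ to zero, and define the linear map $\omega(p):=p\oplus p\oplus p^{\circ}$.
Let $\cI$ satisfy~\eqref{eq:ratio}.
For each $\pi\in\Pi$, we find a point that $\cI$ must cut off, and we show that no valid inequality cuts off two of these points.

By (a) and (c), the points $x\in X_{0}$ with $f_{\pi}(\sigma(x))=0$ are the vertices of a non-empty face $F(c^{\pi})$ of $P$.
Their states are balanced, so (b) gives $\dia(c^{\pi})\leq R(L+1)/2+\Delta$.

A \emph{listing} is a sequence of $mT$ tuples $(j_{\nu},t_{\nu})_{\nu\in[r]}$ such that, for each $\nu$, every pair $(j,t)$ occurs once in position $\nu$.
A listing gives $mT$ states with $f_{\pi}=0$, by taking $S_{\nu}=S^{\pi}_{\nu j_{\nu}t_{\nu}}$.
Let $p^{\pi}$ be the average of $\mu$ over these states; by~\eqref{eq:mean}, it does not depend on the listing.
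Then, $p^{\pi}\in F(c^{\pi})$, and all coordinates of $p^{\pi}$ in $W$ equal $1/2$.
Thus, $\omega(p^{\pi})$ satisfies~\eqref{eq:basic} and has $e^{T}(x+y-2z)=RL>\rho\dia(c^{\pi})$.
It follows that $\omega(p^{\pi})$ violates an inequality of $\cI$.

Now, let $\pi,\pi'\in\Pi$ be distinct.
Choose $mT/2$ separating triples, place them in different tuples, and complete these to a listing.
Each tuple gives a state $\sigma$ for $\pi$ and a state $\sigma'$ for $\pi'$.
If the tuple contains a chosen triple $(\nu,j,t)$, then there are elements $i\in S^{\pi}_{\nu jt}\setminus S^{\pi'}_{\nu jt}$ and $i'\in S^{\pi'}_{\nu jt}\setminus S^{\pi}_{\nu jt}$ of different colors, since the sets have equal size within each color and differ within two colors.
Exchange $i$ and $i'$ between the two sets.
Both states become tilted, and $\mu(\sigma)+\mu(\sigma')$ is unchanged by~\eqref{eq:mean}.

After these exchanges, we have $mT$ balanced and $mT$ tilted states, counted with multiplicity.
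Let $x$ be the random point in (c) for a uniformly chosen one of the balanced states, and define $y$ likewise from the tilted states.
Then, the mean of $x+y$ is $p^{\pi}+p^{\pi'}$.
Since $h(x)$ and $e-h(y)$ are both uniform on $H$, we can couple $x$ and $y$ so that $h(y)=e-h(x)$.
Then, $x_{i}+y_{i}=1$ for all $i\in W$, so $x\oplus y\oplus x^{\circ}$ and $y\oplus x\oplus y^{\circ}$ both lie in $D(X)$.
Averaging these points and taking means gives
\[
\tfrac{1}{2}\omega(p^{\pi})+\tfrac{1}{2}\omega(p^{\pi'})\in D(X).
\]
Hence, no valid inequality is violated by both $\omega(p^{\pi})$ and $\omega(p^{\pi'})$, and therefore $\abs{\cI}\geq\abs{\Pi}$.
\end{proof}

\subsection{Extremal Binary Programs}\label{subsec:extremal}
Our first application shows that the exponent in Proposition~\ref{prop:upper} is asymptotically best possible, even for factors that tend to two.
The examples satisfy the conditions of~\cite[Corollary 2.6 and Theorems 2.11--2.13]{Cameron2020}.

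\begin{theorem}\label{thm:general}
For all large $n$, there are a set $X_{n}\subseteq\{0,1\}^{n}$ and a number $\rho_{n}=2-O(1/\log n)$ such that
\[
\kappa_{\rho}(X_{n})=n^{(1+o(1))n},\quad\text{uniformly for }1\leq\rho\leq\rho_{n}.
\]
All points of $X_{n}$ have the same number of ones, and each $x\in X_{n}$ has a partner $y\in X_{n}$ with $x+y\leq e$.
\end{theorem}
\begin{proof}
Let $\ell:=\lceil\log n\rceil$, $r:=q:=\ell$, and $m:=\ell^{2}$.
Let $T$ be the largest even integer with $M\leq(1-2/\ell)n$.
Choose $g$ so that $\ell\leq L\leq 2\ell$, and let $R$ be the largest even integer with $RL\leq n/\ell$.
A point of $X_{n}$ is formed from a state $\sigma$ and a word $h$, where $h\in H$ if $\sigma$ is balanced and $h\in e-H$ otherwise.
Its coordinates are as follows:
\begin{enumerate}[(i)]
\item for $\nu\in[r]$, $j\in[m]$, and $i\in I$, the indicator that $j=j_{\nu}$ and $i\in S_{\nu}$;
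\item for $\nu\in[r]$ and $t\in[T]$, the indicator that $t=t_{\nu}$;
\item for $l\in\Lambda$, a set $W_{l}$ of $R/2$ copies of $h_{l}$ and $R/2$ copies of $1-h_{l}$;
\item the remaining coordinates, an arbitrary $\sum_{\nu}q(T-t_{\nu})$ of which equal one.
\end{enumerate}
For large $n$, there are at least $2rqT$ coordinates in (iv).
Every point has $rqT+r$ ones outside $W$ and $RL/2$ ones in $W$.
To find a partner, change every $j_{\nu}$, change every $t_{\nu}$ to a different value below $T$, and choose a state that is balanced exactly when $\sigma$ is not.
Then, use the word $e-h$ and a disjoint set in (iv).

Take $X_{0}:=X_{n}$.
Condition (a) of Definition~\ref{def:real} follows from (i) and (ii), and (b) holds with $\Delta=2(rqT+r)=O(n/\ell^{2})$.
For (c), choose the word and the set in (iv) uniformly.
The right side of~\eqref{eq:threshold} is $2-O(1/\ell)$, and~\eqref{eq:code} gives $\log\abs{\Pi}\geq n\log n-O(n\log\log n)$.
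The result follows from Theorem~\ref{thm:criterion} and Proposition~\ref{prop:upper}.
\end{proof}

For general binary programs, additional variables do not remove the barrier.
Recall that the extension complexity of a polytope $Q$ is the least number of facets of a polytope that has $Q$ as an affine image.
Hrube\v{s} and Talebanfard~\cite[Theorem 1]{Hrubes2021} show that there are sets $Y\subseteq\{0,1\}^{N}$ such that every polytope whose set of binary points is $Y$ has extension complexity at least $2^{(1-o(1))N/3}$.

\begin{proposition}\label{prop:extended}
For all large $n$, there is a set $X\subseteq\{0,1\}^{n}$ with the following property.
If $\cI$ describes a polytope $Q\supseteq D(X)$ and satisfies~\eqref{eq:ratio} with $\rho=2-n^{-1/2}$, then $Q$ has extension complexity at least $2^{(1-o(1))n/3}$.
\end{proposition}
\begin{proof}
Choose $g$ so that $2\sqrt{n}\leq L\leq 5\sqrt{n}$, take $Y$ as above with $N=n-L$, and define
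\[
X:=\left(\{0,1\}^{N}\times H\right)\cup\left(Y\times(e-H)\right).
\]
Let $W$ be the last $L$ coordinates, and define $\omega$ as in the proof of Theorem~\ref{thm:criterion}.
If $a\in Y$, then two complementary words show that $\omega(a\oplus e/2)\in D(X)\subseteq Q$.
If $a\in\{0,1\}^{N}\setminus Y$, then $\{a\}\times H$ is an optimal set of diameter $(L+1)/2$, whereas $\omega(a\oplus e/2)$ satisfies~\eqref{eq:basic} and has value $L>\rho(L+1)/2$.
Hence, this point is not in $Q$.
Therefore, the binary points of $\{a\in\mathbb{R}^{N}\colon\omega(a\oplus e/2)\in Q\}$ form $Y$.
This polytope is affinely isomorphic to a section of $Q$, so its extension complexity is at most that of $Q$.
\end{proof}

\subsection{Masked Systems}\label{subsec:mask}
For the LOP and the TSP, we take $r=1$ and $q=2$, and we omit the index $\nu$.
Set $k:=2T$ and $I:=[k]$, with first color $[T]$.
An ordering or a tour will have to check the size of $S$ and the parity of $\abs{S\cap[T]}$.
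A direct computation would create coordinates that are not affine in the incidence vector of $S$, contrary to~\eqref{eq:mean}.
The next lemma performs the checks so that the relevant pairs of variables reveal at most one entry of this vector.

A \emph{system} consists of variables with finite domains, called \emph{registers}, and of \emph{implications} of the form $U=u\Rightarrow V=v$ between distinct registers.
A \emph{solution} is an assignment that satisfies all implications.
The \emph{bits} of the system are the indicators $[U=u]$, and its \emph{size} is the number of bits and implications.

\begin{lemma}\label{lem:mask}
Suppose that $L\leq k$.
There is a system of size $O(k^{5})$ with $O(k^{2})$ registers, divided into classes $0,1,\ldots,k$, such that no implication joins two different non-zero classes.
Class $0$ contains registers $t\in[T]$ and $h_{l}\in\{0,1\}$, for $l\in\Lambda$, and each class $i\geq 1$ contains a register $s_{i}\in\{0,1\}$.
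With $S:=\{i\colon s_{i}=1\}$, the following hold:
\begin{enumerate}[(a)]
\item Every solution has $\abs{S}=2t$, and it has $h\in H$ if $S$ is balanced.
\item Each balanced or tilted set $S$ has a random solution in which $h$ is uniform on $H$ or on $e-H$, respectively.
For any two registers that do not lie in different non-zero classes, there is an $i\in[k]$ such that their joint distribution depends only on $t$ and $s_{i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce registers $\alpha_{i},\beta_{i}\in\mathbb{Z}_{2k}$, for $i\in[k]$, and $u_{1},\ldots,u_{g}\in\{0,1\}$.
We call these registers, together with $t$ and the $h_{l}$, \emph{primary}.
Class $i$ consists of $s_{i}$ and a register whose values are the pairs in $\mathbb{Z}_{2k}^{2}$ with sum $0$ or $1$.
Implications force this pair to be $(\alpha_{i},\beta_{i})$ and its sum to be $s_{i}$.
All other registers are in class $0$.
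We will enforce the following congruences modulo $2k$:
\begin{equation}\label{eq:cong}
\sum_{i\in[k]}(\alpha_{i}+\beta_{i})-2t\equiv 0,\qquad
k\Bigl(h_{l}+\sum_{p\in[g]}l_{p}u_{p}+t+\sum_{i\in[T]}(\alpha_{i}+\beta_{i})\Bigr)\equiv 0\quad(l\in\Lambda).
\end{equation}
The first says that $\abs{S}=2t$.
The others say that $h$ is the word of $H$ given by $u$ if $t+\abs{S\cap[T]}$ is even, and its complement otherwise.
This gives (a).

Each congruence has at most $4k$ terms, each a multiple of one primary register.
For each congruence, take an arbitrarily oriented $3$-connected cubic graph on $4k$ nodes, such as a prism.
Place the terms on distinct nodes, and place zero on the remaining nodes.
Give every edge a register with values in $\mathbb{Z}_{2k}$, viewed as a flow.
Give every node a register that lists the values of its three edges and of its primary register, if any, and allow only those lists for which the net outflow equals the term of the node.
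Implications make each list agree with the registers it names.
A node has $O(k^{3})$ lists, so the stated bounds on the size and the number of registers hold.

On a connected graph, prescribed net outflows are attained by a flow if and only if they sum to zero, and the number of such flows does not depend on the prescription.
Indeed, the values outside a spanning tree can be chosen freely and determine the rest.
In particular, the graphs enforce exactly the congruences~\eqref{eq:cong}.

Given $S$, choose the $\alpha_{i}$ and $u$ uniformly and independently.
This determines all primary registers and gives $h$ the required distribution.
Then, choose the flow in each graph uniformly and independently.

Each register of class $0$ is a function of a node register, and each register of class $i\geq 1$ is a function of $(\alpha_{i},\beta_{i})$.
Removing one or two nodes leaves a graph connected.
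Hence, all assignments to their edges that satisfy the conditions at these nodes have equally many extensions.
It follows that, given all primary values, the joint distribution of one or two node registers depends only on the primary values placed at those nodes.

It remains to consider two primary registers, or a pair $(\alpha_{i},\beta_{i})$ and one primary register.
The pairs $(\alpha_{i},\beta_{i})$ and the vector $u\oplus h$ are mutually independent.
The distribution of $(\alpha_{i},\beta_{i})$ depends only on $s_{i}$, and each of its entries is uniform.
Finally, any two entries of $u\oplus h$ are independent uniform bits, since up to constants they are distinct non-zero linear forms in $u$.
Thus, at most one $s_{i}$ enters in each case, which proves (b).
\end{proof}

In both of the following sections, $n$ is large, $T$ is the largest even integer not exceeding $n^{1/6}$, and $g$ is chosen so that $k/2\leq L\leq k$.
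For a sufficiently small absolute constant $\eta>0$, we set
\begin{equation}\label{eq:param}
G:=\lfloor\eta n/k\rfloor,\qquad A:=\lfloor\eta n/L\rfloor,\qquad m:=kG^{2}.
\end{equation}
Then, $M=k^{2}G^{2}=\Theta(n^{2})$, and~\eqref{eq:code} gives
\begin{equation}\label{eq:count}
\abs{\Pi}\geq 6^{-M}T^{M/4}=n^{\Omega(n^{2})}.
\end{equation}
We identify a register with domain $\{0,1\}$ with its bit for the value $1$.
Also, for registers $a\in[G]$, $s\in\{0,1\}$, and $v\in\{0,\ldots,G\}$, we enforce $v=as$ by the implications
\begin{equation}\label{eq:product}
v=0\Rightarrow s=0,\qquad s=0\Rightarrow v=0,\qquad v=a'\Rightarrow a=a'\quad(a'\in[G]).
\end{equation}

\section{Approximating the Optimal Diameter of the LOP}\label{sec:lop}
Let $X^{n}_{\mathrm{LO}}\subseteq\{0,1\}^{n(n-1)}$ be the set of incidence vectors of the linear orders on $n$ items, where $x_{ij}=1$ if $i$ precedes $j$.
Here, the optimal diameter is twice the largest Kendall tau distance between two optimal orders~\cite[Proposition 3.2]{Cameron2020}.

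\begin{theorem}\label{thm:lop}
There is a constant $\gamma>0$ such that, for all large $n$ and all $1\leq\rho\leq 2-n^{-1/7}$,
\[
n^{\gamma n^{2}}\leq\kappa_{\rho}\left(X^{n}_{\mathrm{LO}}\right)\leq n^{n^{2}}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}, since $N\leq\binom{n}{2}$ and $2^{N}N!\leq(2N)^{N}$.
For the lower bound, we construct a realization.
Extend the system of Lemma~\ref{lem:mask} by registers $a\in[G]$ and $b\in[kG]$ in class $0$ and, for $i\in[k]$, a register $v_{i}=as_{i}$ in class $i$.
The pair $j=(a,b)$ serves as the address, so that every solution has a state $(j,S)$.

Let $B_{i}$ be a list of the bits of class $i$, regarded as letters, and form the string
\[
B_{0}\,B_{1}\,B_{2}\cdots B_{k}\;B_{0}\,B_{k}\cdots B_{2}\,B_{1}.
\]
For each $l\in\Lambda$, introduce $A$ new letters and replace the first occurrence of $h_{l}$ by $\zeta_{l1}\cdots\zeta_{lA}\,h_{l}\,\zeta_{lA}\cdots\zeta_{l1}$.
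Every letter occurs twice, and we say that two letters \emph{cross} if their occurrences alternate.
Two bits cross unless they lie in different non-zero classes, in which case they are nested.
The letter $\zeta_{lp}$ crosses only $h_{l}$.

The number $K$ of distinct letters is at most $3\eta n+o(n)$, so $3K+1\leq n$.
Assign to each letter an item, called its \emph{token}, and call the other items \emph{markers}.
Pass to the face on which the markers appear in a fixed order, and associate the $p$th position of the string with the gap between markers $p$ and $p+1$.
On this face, the indicator that a token lies in a given gap, or before or after all markers, is affine and non-negative.
Hence, confining each token to the two gaps of its letter defines a smaller face.
No two tokens share a gap, so the vertices of this face correspond to all $0/1$ assignments to the letters, where $1$ means the later gap.

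On this face, a coordinate that compares the token of $\xi$ with a marker is $\xi$ or $1-\xi$ if the marker lies between its two gaps, and is constant otherwise.
If $\xi$ first occurs before $\xi'$, then the indicator that the token of $\xi'$ precedes the token of $\xi$ is
\begin{equation}\label{eq:tokens}
\xi(1-\xi')\ \text{ if they cross},\qquad\xi\ \text{ if they are nested},\qquad 0\ \text{ otherwise}.
\end{equation}
Thus, every letter and every product of two crossing letters is an affine function on the face.
In particular, so are the non-negative functions $\left(\sum_{u}[U=u]-1\right)^{2}$ for each register $U$, $\xi(1-\xi')$ for each implication $\xi\Rightarrow\xi'$, and $(\zeta_{lp}-h_{l})^{2}$.
Their common zeros form a face, whose vertex set $X_{0}$ corresponds to the solutions of the system.

We now verify Definition~\ref{def:real}.
Condition (a) holds since
\[
f_{\pi}=\sum_{a'\in[G]}\sum_{b'\in[kG]}\sum_{i\in[k]}\pi_{(a',b')}(i)\,[v_{i}=a']\,[b=b']-\sum_{t'\in[T]}t'(t'+1)\,[t=t'],
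\]
and the bits in each product cross.

For (b), let $W_{l}$ consist of the coordinates that compare a token $\zeta_{lp}$ with a marker between its gaps or with another token $\zeta_{lp'}$.
Each of them is $h_{l}$ or $1-h_{l}$, and their number is $R=2A(A+1)+A(A-1)$.
By~\eqref{eq:tokens}, a coordinate outside $W$ can differ between two points of $X_{0}$ only if it involves the token of a bit on which the two solutions differ.
There are at most two such bits for each of the $O(k^{2})$ registers, so we can take $\Delta=O(k^{2}n)$.
The last part of (b) is Lemma~\ref{lem:mask}(a).

For (c), use the random solutions of Lemma~\ref{lem:mask}(b), extended according to the address.
By~\eqref{eq:tokens}, each coordinate is a function of at most two registers that do not lie in different non-zero classes.
For a fixed address, $a$ and $b$ are constant and $v_{i}$ is a function of $s_{i}$.
Hence, the mean of each coordinate depends only on $j$, $t$, and a single $s_{i}$.
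Since every function of one bit is affine,~\eqref{eq:mean} holds.

Finally, $1/L=O(n^{-1/6})$ and $\Delta/(RL)=O(n^{-1/2})$.
Therefore,~\eqref{eq:threshold} holds, and the result follows from Theorem~\ref{thm:criterion} and~\eqref{eq:count}.
\end{proof}

By~\cite[Theorem 3.5]{Cameron2020}, a facet of the diameter polytope of the LOP remains a facet when new items are added with zero coefficients.
The following corollary limits what the facets obtained in this way can do, even when they involve a constant fraction of the items.

\begin{corollary}\label{cor:lift}
There is a constant $\gamma'>0$ such that the following holds for all large $n$.
Let $\cI$ consist of the liftings of all facets of the diameter polytopes on all sets of at most $\gamma'n$ items.
Then, $\dia_{\cI}(c)>(2-n^{-1/7})\dia(c)$ for some objective $c$.
\end{corollary}
\begin{proof}
A $0/1$-polytope of dimension $N$ has $O(N!)$ facets~\cite{Fleiner2000}.
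There are at most $2^{n}$ sets of items, and each polytope has dimension at most $3(\gamma'n)^{2}$.
Hence, $\abs{\cI}<n^{\gamma n^{2}}$ if $\gamma'$ is small, and Theorem~\ref{thm:lop} applies.
\end{proof}

\section{Approximating the Optimal Diameter of the Symmetric TSP}\label{sec:tsp}
Let $X^{n}_{\mathrm{TS}}$ be the set of incidence vectors of the tours of the complete graph $K_{n}$.
Here, the optimal diameter is the largest number of edges that belong to exactly one of two optimal tours.

We first recall two standard reductions, see~\cite{Karp1972,Papadimitriou1978}.
Consider a directed multigraph in which some pairs of arcs are \emph{linked}, and call a Hamiltonian cycle \emph{admissible} if it uses exactly one arc of each linked pair.
To remove a link, add nodes $o_{1},o_{2},o_{3}$ and the four arcs $o_{1}\leftrightarrow o_{2}\leftrightarrow o_{3}$.
Split one linked arc into a piece that ends at $o_{1}$ and a piece that starts at $o_{3}$, and split the other into a piece that ends at $o_{3}$ and a piece that starts at $o_{1}$.
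The first piece of each arc keeps its name and its other links, so the link contributes six new arcs.

A Hamiltonian cycle must pass through $o_{1}o_{2}o_{3}$ or $o_{3}o_{2}o_{1}$.
Accordingly, it uses both pieces of one arc and neither piece of the other.
Thus, once all links are removed, the Hamiltonian cycles correspond to the admissible cycles, and each new arc has the same indicator as one of the two arcs of its link.

Next, suppose that no parallel arcs remain.
Replace each node by a path of three cities, and replace each arc by an edge from the last city of its tail to the first city of its head.
The tours of this graph correspond to the directed Hamiltonian cycles.
If there are fewer than $n$ cities, subdivide an edge of one of the paths until there are exactly $n$.
Setting all other edge variables of $K_{n}$ to zero gives a face of the TSP polytope whose vertices correspond to the admissible cycles.

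\begin{theorem}\label{thm:tsp}
There is a constant $\gamma>0$ such that, for all large $n$ and all $1\leq\rho\leq 2-n^{-1/7}$,
\[
n^{\gamma n^{2}}\leq\kappa_{\rho}\left(X^{n}_{\mathrm{TS}}\right)\leq n^{n^{2}}.
\]
\end{theorem}
\begin{proof}
The upper bound follows as in Theorem~\ref{thm:lop}.
For the lower bound, extend the system of Lemma~\ref{lem:mask} by registers $a,b\in[G]$ and $\delta\in[k]$, and let $j=(a,b,\delta)$ be the address.
Add a register that holds the pair $(\delta,t)$.
For $p\in[2k]$, add a register $s'_{p}$ equal to $s_{p-\delta}$ if $p-\delta\in[k]$, and to zero otherwise; this is enforced by the $O(k)$ implications of a further register that holds the pair $(\delta,s'_{p})$.
Finally, use~\eqref{eq:product} to add registers $v_{i}=as_{i}$, for $i\in[k]$, and $w_{p}=bs'_{p}$, for $p\in[2k]$.
The system has size $O(k^{5}+kG)$.

A \emph{station} consists of an entry node, an exit node, and parallel arcs from the entry to the exit.
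We arrange the following stations in a cycle, with an arc from each exit to the next entry:
\begin{enumerate}[(i)]
\item For each bit, a station with a \emph{true} arc and a \emph{false} arc.
\item For each register, a station with one arc for each of its bits, linked to the false arc of that bit.
\item For each implication $\xi\Rightarrow\xi'$, a station with three arcs.
The first is linked to the false arc of $\xi$, and the second to the true arc of $\xi'$.
\item For each $l\in\Lambda$, $A$ stations with two arcs, the first of which is linked to the false arc of $h_{l}$.
\item For each \emph{row} $(a',i)\in[G]\times[k]$, a station with one arc, linked to the true arc of $[v_{i}=a']$.
\item For each \emph{column} $(b',p)\in[G]\times[2k]$, a station with one arc, linked to the false arc of $[w_{p}=b']$.
\end{enumerate}
Each column also has a \emph{column node}, with an arc from its entry and an arc to its exit.
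In addition, there are \emph{transfer arcs} from every row entry to every column node, and from every column node to every row exit.
The number of nodes and links is $O(k^{5}+kG+AL)$, and each station has at most one arc without a link.
Hence, for small $\eta$, the reductions above apply and use at most $n$ cities.

Consider an admissible cycle.
It uses one arc of each station in (i)--(iv).
The stations in (i) assign values to the bits, and those in (ii) and (iii) force these values to describe a solution.
Call a row or a column \emph{active} if its bit equals one.
The active rows are $(a,i)$ and the active columns are $(b,i+\delta)$, for $i\in S$.

An inactive row uses its own arc, whereas an active row must use a transfer arc at its entry and at its exit.
An inactive column is traversed through its column node, whereas the node of an active column must be entered and left by transfer arcs.
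Thus, the transfer arcs of the cycle form two bijections between the $2t$ active rows and the $2t$ active columns.

Give each transfer arc between $(a',i)$ and $(b',p)$ the weight $(p-i)^{2}$.
In either bijection, the differences $p-i$ have mean $\delta$.
Hence, the total weight is at least $4t\delta^{2}$, with equality if and only if both bijections match $(a,i)$ with $(b,i+\delta)$.
Since $(\delta,t)$ is a register, this is a linear inequality in the edge variables.
Let $X_{0}$ be the vertex set of the face on which it is tight.
Conversely, every solution gives one point of $X_{0}$: traverse the stations in order, visiting the node of column $(b,i+\delta)$ between the entry and exit of each active row $(a,i)$.

On $X_{0}$, a transfer arc between $(a',i)$ and $(b',p)$ has the indicator
\begin{equation}\label{eq:transfer}
[\,j=(a',b',p-i)\,]\;s_{i}.
\end{equation}
Every other edge has an indicator that is constant, is $\xi$ or $1-\xi$ for a bit $\xi$, or is $\xi'-\xi$ for an implication $\xi\Rightarrow\xi'$.

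We now verify Definition~\ref{def:real}.
Condition (a) holds since $f_{\pi}$ is a linear combination of the indicators~\eqref{eq:transfer} and the bits of $t$.
For (c), use the random solutions of Lemma~\ref{lem:mask}(b), extended according to the address.
For fixed $j$ and $t$, the mean of each bit depends on at most one $s_{i}$, and the same is true of~\eqref{eq:transfer}.
Hence,~\eqref{eq:mean} holds.

For (b), let $W_{l}$ consist of the two arcs of each station for $l$ in (iv) and the six arcs contributed by its link.
Each has the indicator $h_{l}$ or $1-h_{l}$, and $R=8A$.
To bound the noise, note that a tour in $X_{0}$ uses at most $2k$ transfer arcs.
Among the other edges outside $W$, a bit that occurs in $d$ implications affects $O(1+d)$ edges.
Of the bits $[a=a']$, $[b=b']$, $[v_{i}=a']$, and $[w_{p}=b']$, where $a',b'\in[G]$, only $O(k)$ equal one in any solution, and each occurs in $O(k)$ implications by~\eqref{eq:product}.
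All remaining bits together affect $O(k^{5})$ of these edges.
Thus, we can take $\Delta=O(k^{5})$.
The last part of (b) is Lemma~\ref{lem:mask}(a).

Finally, $RL=\Theta(n)$, so both $1/L$ and $\Delta/(RL)$ are $O(n^{-1/6})$.
The result follows from Theorem~\ref{thm:criterion} and~\eqref{eq:count}.
\end{proof}

Adding a constant to all edge lengths does not change the optimal tours.
Therefore, Theorem~\ref{thm:tsp} remains true if~\eqref{eq:ratio} is required only for the shortest tours under lengths that satisfy the triangle inequality.

\section{Conclusion}
The inequalities of Cameron, Charmot, and Pulaj determine the optimal diameter within a factor of two (Proposition~\ref{prop:upper}).
For inequalities in the original variables that are fixed in advance, a smaller factor can be almost as expensive as the exact value.
For the worst binary programs on $n$ variables, both require $n^{(1+o(1))n}$ additional inequalities (Theorem~\ref{thm:general}).
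For the LOP and the symmetric TSP, both require $n^{\Theta(n^{2})}$ (Theorems~\ref{thm:lop} and~\ref{thm:tsp}).
In particular, no family of $2^{O(n^{2})}$ new facets gives a fixed factor below two for either problem.

These are worst-case statements, and they do not restrict cutting planes that are generated after the objective is known.
The best constants in the exponents for the LOP and the TSP remain to be determined.
Also, our bound for formulations with additional variables (Proposition~\ref{prop:extended}) concerns a feasible set that is not explicit.
We have not proved such a bound at factors near two for the LOP or the TSP.

\begin{thebibliography}{99}

\bibitem{Barany2001}
I.~B\'ar\'any and A.~P\'or.
\newblock On 0-1 polytopes with many facets.
\newblock {\em Adv. Math.}, 161:209--228, 2001.

\bibitem{Billera1996}
L.~J. Billera and A.~Sarangarajan.
\newblock All 0-1 polytopes are traveling salesman polytopes.
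\newblock {\em Combinatorica}, 16:175--188, 1996.

\bibitem{Cameron2020}
T.~R. Cameron, S.~Charmot, and J.~Pulaj.
\newblock Diameter polytopes of feasible binary programs.
\newblock arXiv:2008.06844, 2020.

\bibitem{Cameron2021}
T.~R. Cameron, S.~Charmot, and J.~Pulaj.
\newblock On the linear ordering problem and the rankability of data.
\newblock arXiv:2104.05816, 2021.

\bibitem{Castillo2026}
F.~Castillo and L.~Ferroni.
\newblock Almost factorial many facets for 0/1-polytopes.
\newblock arXiv:2608.27247, 2026.

\bibitem{Engelhardt2026}
F.~Engelhardt and C.~B\"using.
\newblock Diversity of solutions in mathematical optimisation.
\newblock arXiv:2612.05578, 2026.

\bibitem{Fleiner2000}
T.~Fleiner, V.~Kaibel, and G.~Rote.
\newblock Upper bounds on the maximal number of facets of 0/1-polytopes.
\newblock {\em European J. Combin.}, 21:121--130, 2000.

\bibitem{Hanaka2023}
T.~Hanaka, M.~Kiyomi, Y.~Kobayashi, Y.~Kobayashi, K.~Kurita, and Y.~Otachi.
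\newblock A framework to design approximation algorithms for finding diverse solutions in combinatorial problems.
\newblock In {\em Proceedings of the 37th AAAI Conference on Artificial Intelligence}, 2023.

\bibitem{Hrubes2021}
P.~Hrube\v{s} and N.~Talebanfard.
\newblock On the extension complexity of polytopes separating subsets of the {B}oolean cube.
\newblock arXiv:2105.11996, 2021.

\bibitem{Ishai2003}
Y.~Ishai, A.~Sahai, and D.~Wagner.
\newblock Private circuits: securing hardware against probing attacks.
\newblock In {\em Advances in Cryptology, CRYPTO 2003}, pages 463--481. Springer, 2003.

\bibitem{Jeroslow1975}
R.~G. Jeroslow.
\newblock On defining sets of vertices of the hypercube by linear inequalities.
\newblock {\em Discrete Math.}, 11:119--124, 1975.

\bibitem{Kaibel2015}
V.~Kaibel and S.~Weltge.
\newblock Lower bounds on the sizes of integer programs without additional variables.
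\newblock {\em Math. Program.}, 154:407--425, 2015.

\bibitem{Karp1972}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Maksimenko2017}
A.~N. Maksimenko.
\newblock Boolean quadric polytopes are faces of linear ordering polytopes.
\newblock {\em Sib. \`Elektron. Mat. Izv.}, 14:640--646, 2017.

\bibitem{Papadimitriou1978}
C.~H. Papadimitriou.
\newblock The adjacency relation on the traveling salesman polytope is {NP}-complete.
\newblock {\em Math. Program.}, 14:312--324, 1978.

\bibitem{Plotkin1960}
M.~Plotkin.
\newblock Binary codes with specified minimum distance.
\newblock {\em IRE Trans. Inform. Theory}, 6:445--450, 1960.

\end{thebibliography}

\end{document}
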